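# The Gain of Coded Shuffling with Random Caches Is Limited by the Description Length of the Code

Claude

*Autonomous unpublished manuscript*

**Abstract.** In coded shuffling, a master redistributes $q$ data rows among $n$ workers, each of which caches a random fraction $\alpha$ of the rows. For fixed $\alpha$, coding reduces the broadcast by a factor $\Theta(n)$ if $q$ is exponentially large. For smaller data sets, clique-cover schemes are known to gain only $O(\log q)$, but little is known about other codes. We prove a converse that makes no linearity assumption and allows rows of any length. If the master's choice of encoder can be described with $\beta$ bits per delivered row, the gain is at most $(1+o(1))\beta/\log(1/\alpha)$ as $\beta\to\infty$. For independently cached rows, this is tight, including the constant, when $\beta=o(n)$ and $\beta\le\log(q/n)$. In particular, for $q\ge n^{1+\Omega(1)}$, the best gain of encoders that use $O(q)$ row operations from a fixed library of polynomial size is $\Theta(\min\{n,\log q\})$. We also treat unrestricted schemes for a single shuffle in which workers do not know one another's caches. If rows have $L\gg\log n$ bits and $q$ is sufficiently large, the optimal gain is then $\Theta(\min\{n,\sqrt L\})$.

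## I. Introduction

Distributed learning algorithms often reassign their data to the workers between passes. Lee, Lam, Pedarsani, Papailiopoulos and Ramchandran [1] proposed to reduce the resulting traffic by coding. Each worker caches a random set of whole data rows, and the master broadcasts sums of rows that serve many workers at once. When the caches hold a constant fraction of the data, their analysis gives a gain proportional to the number of workers. They asked for an information-theoretic lower bound on the rate.

That analysis sets aside two resources. The first is the size of the data set: it sorts the rows into exponentially many classes and assumes that the classes are well populated. The second is the metadata that tells the workers which code is in use. For schemes that add up disjoint groups of rows, the first issue is known to be serious [2]. Index codes can be much more general than such sums, however, and nonlinear codes can be far better than linear ones [3]. Could a more ingenious encoder recover the linear gain on a data set of polynomial size?

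We show that, with random caches, the gain is bounded by the number of bits per row with which the encoder is fitted to the caches. This rules out every encoder of near-linear size.

### A. Overview of the Main Results

Suppose that $g$ workers miss one row each and the master broadcasts the sum of these rows. All of them can decode if each caches the other $g-1$ rows, which has probability $\alpha^{g(g-1)}$. A fixed encoder that serves $m$ missing rows by $m/g$ such sums therefore has gain $g$ and works with probability $\alpha^{m(g-1)}$.

Our main technical result is that this exponent is asymptotically the best possible. Every fixed encoder of gain $g$, however complicated, works with probability at most $\alpha^{(1-o(1))mg}$ as $g\to\infty$, provided that a constant fraction of the rows is missing. The master thus needs a very large collection of encoders from which to choose. Informally, with $\alpha$ fixed and rows cached independently, we obtain the following.

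**Theorem 1 (Gain and description length).** *Suppose that the master selects its encoder, using $\beta\gg1$ bits per missing row, from a collection fixed before the caches are drawn. Then the gain is at most $(1+o(1))\beta/\log(1/\alpha)$. This gain is attainable if $\beta=o(n)$ and $\beta\le\log(q/n)$.*

The formal statements are in Sec. III-C. The converse also holds for the cache distribution analyzed in [1].

If workers know only their own caches, the broadcast itself has to carry the information about the other caches. With $L$-bit rows, sums of $g$ rows cost about $L/g+g\log(1/\alpha)$ bits per missing row. We show that no scheme improves much on the best choice of $g$.

**Theorem 2 (Square-root law).** *Consider one shuffle in which workers know only their own caches, and let $L\gg\log n$. Every scheme sends at least $(\sqrt2-o(1))\sqrt{L\log(1/\alpha)}$ bits per missing row. If $n\gg\sqrt L$ and $q$ is large enough, then $(2+o(1))\sqrt{L\log(1/\alpha)}$ bits suffice.*

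Sec. II discusses earlier work. Secs. III and IV prove the two theorems, and Sec. V states what remains open.

## II. Related Work

### A. Coded Shuffling and Finite-Length Coded Caching

The scheme of [1] builds on the coded caching schemes of Maddah-Ali and Niesen [4], [5]. Attia and Tandon [6] and Elmahdy and Mohajer [7] studied the worst-case shuffling rate with designed uncoded caches and finely split rows, and [7] determined it exactly. Yu, Maddah-Ali and Avestimehr [8] determined the rate of decentralized caching in the limit of large files. These converses are all consistent with a gain of $\Theta(n)$.

The closest work to ours is by Shanmugam, Ji, Tulino, Llorca and Dimakis [2]. They proved that, under random placement, *clique-cover* delivery needs a number of packets exponential in the gain. They also showed that a logarithmic gain is attainable by grouping users. Chung et al. [9] developed a practical shuffling algorithm for finite data sets. Our converse replaces the clique-cover assumption by a bound on description length. Random placement is essential here, since designed placements based on Ruzsa–Szemerédi graphs give polynomial gains with polynomially many packets [10].

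### B. Index Coding with Random Side Information

With one row per worker, the problem is index coding on a random directed graph. Haviv and Langberg [11] studied linear codes for random graphs, including low-density and locally decodable ones. Golovnev, Regev and Weinstein [12] proved that scalar linear codes have gain $\Theta(\log n)$, and Alon et al. [13] extended this to all fields. Keeping one missing row per worker turns these results into a bound of $O((q/n)\log n)$ on the scalar linear gain, which is vacuous for $q\ge n^2$. Blind index coding [14] considers a sender that knows only the statistics of the side information. Theorem 1 quantifies the value of knowing more.

We use several established tools. Lemma 8 is a one-sided form of Marton's coupling argument [15]. Lemma 9 is due to Fujishige [16], and its use resembles that of edge strengths in graph sparsification [17]. Sec. IV uses the integration argument behind the area theorem [18]. The analysis of our scheme is a soft-covering argument of the kind used for likelihood encoders [19].

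## III. Coded Shuffling with a Short Description

### A. Setup and Notation

Throughout, $\alpha\in(0,1)$ is fixed, and implied constants may depend on it. We write $\log$ for the base-2 logarithm, $\mathrm{KL}$ for relative entropy in bits, and $d(\cdot\|\cdot)$ for its binary version. A *$\theta$-random subset* contains each element independently with probability $\theta$. Asymptotic statements refer to $n\to\infty$.

The data $\mathbf A$ consist of $q$ rows from a finite alphabet $\Sigma$ of any size at least two. The rows with indices in $T\subseteq[q]$ are denoted by $\mathbf A(T)$. We fix the new batches $S_1,\dots,S_n$, which partition $[q]$ into sets of size $q/n$. Worker $i$ caches $\mathbf A(C_i)$ and misses the rows in $D_i=S_i\setminus C_i$. The uncoded rate is $m=\sum_i|D_i|$.

Under *independent placement*, the $C_i$ are independent $\alpha$-random subsets of $[q]$. In that case $m=(1-\alpha+o(1))q$ with high probability. We call a cache distribution *$\kappa$-dominated* if it gives each configuration at most $2^{\kappa q}$ times its probability under independent placement.

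**Remark 1 (The placement of [1]).** In the analysis of [1], each cache has $s=\alpha q$ rows. It consists of the previous batch and a uniformly random set of other rows, chosen independently across workers. Put $u=q/n$ and let $n\ge2/\alpha$. Then
$$
\binom{q-u}{s-u}^{-1}\le\Big(\frac2\alpha\Big)^{u}\binom qs^{-1}\le(q+1)\Big(\frac2\alpha\Big)^{u}\alpha^s(1-\alpha)^{q-s}.
$$
The likelihood ratio is therefore at most $(q+1)^n(2/\alpha)^q$, so this distribution is $O(1)$-dominated for $q\ge n\log n$.

**Definition 1 (Encoders and codebooks).** An *encoder of rate $R$* is any function $\varphi$ on $\Sigma^q$ that takes at most $|\Sigma|^R$ values. It is *valid* for given caches if, for every $i$, the pair $(\varphi(\mathbf A),\mathbf A(C_i))$ determines $\mathbf A(D_i)$ for all $\mathbf A$. Its *gain* is $G=m/R$. A *$B$-bit codebook* is a set of at most $2^B$ encoders that may depend on the batches but not on the caches.

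The master sees the caches and selects a valid member of the codebook. In this section, neither the search nor the transmission of the selected index is charged, and the decoders are unrestricted.

### B. A Shuffling Scheme

Give $\Sigma$ the structure of an abelian group. The scheme has two integer parameters, $g$ and $J$.

*1) Design.* For each label $t\in[J]$, independently partition the workers uniformly at random into $\lceil n/g\rceil$ groups, all of size $g$ except possibly one smaller group. Let $P_{i,t}$ be the set of other members of worker $i$'s group. If necessary, pad it with uniformly random other workers to size $g-1$. The design is fixed before the caches are drawn.

*2) Labeling.* For a missing row $j\in D_i$, let $V_j$ be the set of workers that cache it. The master gives $j$ a label $t$ with $P_{i,t}\subseteq V_j$, or else sends it uncoded. The rule for this choice is given in Sec. III-E.

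*3) Transmission and decoding.* For each label $t$ and each group of the $t$-th partition, the master lists, for every member, its missing rows with label $t$ in index order. It pads these lists with zeros to a common length and broadcasts their sum. Every member caches the rows in the other members' lists and subtracts them.

The encoder uses fewer than $q$ additions. It is determined by the set of missing rows and their labels, which take $q+m\lceil\log(J+1)\rceil$ bits.

### C. Main Results

**Proposition 3 (Success probability of a fixed encoder).** *For every $\varepsilon\in(0,1)$ there is $c_0=c_0(\alpha,\varepsilon)$ such that, under independent placement, every encoder $\varphi$ satisfies*
$$
\Pr(\varphi\text{ is valid}\mid D_1,\dots,D_n)\le 2^{c_0q}\,\alpha^{(1-\varepsilon)mG}.
$$

We prove this in Sec. III-D. It yields the converse directly.

**Theorem 4 (Converse).** *Let the cache distribution be $\kappa$-dominated, and fix a $B$-bit codebook. With probability at least $1-2^{-q}$, every valid encoder in the codebook satisfies*
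$$
(1-\varepsilon)\,mG\log\frac1\alpha\le B+(c_0+\kappa+1)q. \tag{1}
$$

*Proof.* Assume independent placement first, and condition on $D_1,\dots,D_n$. By Proposition 3, an encoder that violates (1) is valid with probability at most $2^{-B-(\kappa+1)q}$. Sum over the codebook and average over the $D_i$. Passing to a $\kappa$-dominated distribution multiplies the result by at most $2^{\kappa q}$. ∎

**Theorem 5 (Achievability).** *For every $\varepsilon\in(0,1)$ there is $\gamma>0$ with the following property. Assume independent placement, $g\to\infty$, $g\le\gamma n$, and $q/n\ge\alpha^{-(1+3\varepsilon)g}$. Then the scheme of Sec. III-B, with $J=\lceil\alpha^{-(1+2\varepsilon)g}\rceil$ and a suitable design, has rate*
$$
R\le(1+2\varepsilon)\frac{(1-\alpha)q}{g}
$$
*with high probability.*

The proof is in Sec. III-E. The two theorems determine the tradeoff between gain and description length.

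**Corollary 6.** *Assume independent placement, and let $B=\beta(1-\alpha)q$, where $\beta\to\infty$, $\beta=o(n)$ and $\beta\le\log(q/n)$. The largest gain that a $B$-bit codebook attains with high probability is*
$$
(1+o(1))\frac{\beta}{\log(1/\alpha)}.
$$

*Proof.* The upper bound follows from (1). For the lower bound, apply Theorem 5 with $g=\lfloor\beta/((1+3\varepsilon)\log(1/\alpha))\rfloor$. With high probability the description has at most $B$ bits. Then let $\varepsilon\to0$. ∎

An efficient encoder always has a short description. Fix a library of at most $2^w$ operations $\Sigma^2\to\Sigma$, which may be nonlinear. A *program* applies a sequence of these operations to input rows or earlier results, and broadcasts a subset of the rows and results. The program may depend on the caches in any way.

**Corollary 7 (Efficient encoders).** *Assume independent placement and let $c\ge1$. With high probability, every valid program with at most $cq$ operations has gain*
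$$
G=O\big(\min\{n,\;c(\log(cq)+w)\}\big).
$$
*If $c$ is constant, $w=O(\log q)$, the library contains addition, and $q\ge n^{1+\Omega(1)}$, then the optimal gain is $\Theta(\min\{n,\log q\})$.*

*Proof.* These programs form a codebook with
$$
B\le cq\big(2\log((c+1)q)+w\big)+(c+1)q,
$$
so Theorem 4 applies. Validity also forces $R\ge\max_i|D_i|\ge m/n$. For the matching scheme, take $g$ in Theorem 5 to be a small constant times $\min\{n,\log q\}$. ∎

**Remark 2 (Data sets of polynomial size).** Corollary 8 of [1] states a gain of $\Theta(n)$ under the condition $n/q\to0$. That scheme uses each row in at most one sum, so it actually needs $q=2^{\Omega(n)}$, in line with [2]. Theorem 4 shows that no encoder of linear size removes this requirement. When $q$ is polynomial in $n$ and $w=O(\log q)$, a gain of $\Omega(n)$ requires $\Omega(n/\log n)$ operations per row.

**Remark 3 (Caching and index coding).** Consider decentralized caching with $F$ independently cached packets per file and distinct requests. After fixing the unrequested files, this is our model with $q=nF$. Also, the proof of Theorem 4 applies conditionally on $D_i=S_i$. Taking $q=n$ and $\Sigma=\{0,1\}$ shows that, with high probability, any index code for a random directed graph whose encoder has $z\ge n$ binary gates sends $\Omega(n^2/(z\log z))$ bits.

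### D. Proof of Proposition 3

The idea is to erase a sparse random set $E$ of rows. If a worker decodes with probability that is not too small, then some cache that lets it decode has few rows in $E$. On the other hand, a code of large gain forces such caches to have many rows in $E$, on average over the workers. We prove these two statements in turn.

For $0<\theta<1-\alpha$, put $\delta(\theta)=d(\theta\|1-\alpha)$. This quantity increases to $\log(1/\alpha)$ as $\theta$ decreases to $0$.

**Lemma 8 (Avoiding a sparse set).** *Let $K$ be a random subset of a finite set, and let $b$ be the relative entropy of its law with respect to that of an $\alpha$-random subset. Then $K$ can be coupled with a $\theta$-random subset $E$ so that*
$$
\mathbb E|K\cap E|\le\frac{\theta b}{\delta(\theta)}.
$$

*Proof.* Order the elements, and let $p_j$ be the probability that $j\notin K$ given the earlier coordinates of $K$. The chain rule gives $b=\sum_j\mathbb E\,d(p_j\|1-\alpha)$.

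Take independent uniform variables $\xi_j\in[0,1]$. Put $j\in E$ exactly when $\xi_j\le\theta$, and $j\notin K$ exactly when $\xi_j\le p_j$. Both sets have the required laws. Given the past, the probability that $j\in K\cap E$ is
$$
(\theta-p_j)^+\le\theta\,\mathbf 1\{p_j<\theta\}\le\theta\,\frac{d(p_j\|1-\alpha)}{\delta(\theta)}.
$$
Take expectations and sum over $j$. ∎

Now fix an encoder $\varphi$ of rate $R$. Let $\mathbf A$ be uniform and put $X=\varphi(\mathbf A)$. Measuring entropy in units of $\log|\Sigma|$, define
$$
f(T)=H\big(X\mid\mathbf A(T^c)\big)=|T|-H(\mathbf A\mid X)+H\big(\mathbf A(T^c)\mid X\big),
$$
and write $f(U\mid T)=f(U\cup T)-f(T)$. The first expression shows that $f$ is nondecreasing, with $f(\emptyset)=0$, $f(\{j\})\le1$ and $f([q])\le R$. The second shows that $f$ is submodular.

For disjoint $U$ and $T$ we have
$$
f(U\mid T)=|U|-H\big(\mathbf A(U)\mid X,\mathbf A((U\cup T)^c)\big).
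$$
Hence, if worker $i$ can decode with cache $C_i$, then
$$
f(D_i\mid T)=|D_i|\qquad\text{whenever }T\cap(C_i\cup D_i)=\emptyset. \tag{2}
$$

We use only these properties of $f$. For a scalar linear encoder over any field, the rank of the columns indexed by $T$ has the same properties. Proposition 3 and Theorem 4 therefore also hold for linear codes over the reals.

For a vector $x$, write $x(T)=\sum_{j\in T}x_j$.

**Lemma 9 (Fujishige [16]).** *To every $E\subseteq[q]$ one can assign a vector $x=x^E\in[0,1]^E$ such that $x(T)\le f(T)$ for all $T\subseteq E$, with equality for every level set $E_\lambda=\{j\in E:x_j\le\lambda\}$.*

*Proof.* Consider the vectors with $x(T)\le f(T)$ for all $T\subseteq E$ and $x(E)=f(E)$. The increments of $f$ along any ordering of $E$ give one such vector. Every such vector satisfies $0\le f(E)-f(E\setminus\{j\})\le x_j\le1$. Choose the unique one that minimizes $\sum_jx_j^2$.

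Call $T$ tight if $x(T)=f(T)$. By submodularity, unions and intersections of tight sets are tight. If $x_j<x_l$, some tight set contains $j$ but not $l$, since otherwise we could move a little mass from $l$ to $j$ and reduce the objective. Thus, for $j\in E_\lambda$, the smallest tight set containing $j$ lies in $E_\lambda$. So $E_\lambda$ is a union of tight sets. ∎

For any row $j\in[q]$, define
$$
y_j=x_j^{E\cup\{j\}}.
$$
This depends on $E$ only through $E\setminus\{j\}$. For a $\theta$-random set $E$, it follows that
$$
\theta\sum_{j=1}^q\mathbb E\,y_j=\mathbb E\sum_{j\in E}x_j^E=\mathbb E f(E)\le R. \tag{3}
$$

**Lemma 10 (Adding one row).** *If $\lambda>y_j$, then $f(\{j\}\mid E_\lambda)\le y_j/(1-y_j/\lambda)$.*

*Proof.* If $j\in E$, then $j\in E_\lambda$ and the left side is zero. Otherwise, let $Y$ be the level set of $x^{E\cup\{j\}}$ at level $y_j$. Put
$$
T=Y\setminus(E_\lambda\cup\{j\}),\qquad T'=T\cup\{j\},\qquad v=f(T'\mid E_\lambda).
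$$
Since $Y\setminus T'\subseteq E_\lambda$, submodularity and Lemma 9 for $E\cup\{j\}$ give
$$
v\le f(Y)-f(Y\setminus T')\le x^{E\cup\{j\}}(T')\le y_j(|T|+1).
$$
Since $T\subseteq E\setminus E_\lambda$, Lemma 9 for $E$ gives
$$
v\ge f(T\mid E_\lambda)\ge x^E(T)\ge\lambda|T|.
$$
Therefore $v\le y_j(v/\lambda+1)$. The claim follows because $f(\{j\}\mid E_\lambda)\le v$. ∎

Define $\psi(y)=1/y-1+\ln y$ on $(0,1]$, and $\psi(0)=\infty$. This function is nonnegative, convex and decreasing.

**Lemma 11 (Decoding requires a large overlap).** *If worker $i$ can decode with cache $C_i$, then for every $E\subseteq[q]$,*
$$
|E\cap(C_i\cup D_i)|\ge\sum_{j\in D_i}\psi(y_j).
$$

*Proof.* Let $T=E\cap(C_i\cup D_i)$. For every $\lambda>0$, equation (2), submodularity and Lemma 9 give
$$
\begin{aligned}
|D_i|=f(D_i\mid E_\lambda\setminus T)
&\le f(D_i\mid E_\lambda)+f(E_\lambda)-f(E_\lambda\setminus T)\\
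&\le\sum_{j\in D_i}f(\{j\}\mid E_\lambda)+x^E(T\cap E_\lambda).
\end{aligned}
$$
With $\lambda=1/\sigma$, this reads
$$
\sum_{j\in D_i}\big(1-f(\{j\}\mid E_{1/\sigma})\big)\le\sum_{l\in T}x^E_l\,\mathbf 1\{\sigma x^E_l\le1\}.
$$
Integrate over $\sigma\in(0,\infty)$. Each term on the right contributes at most $1$.

Each term on the left is nonnegative. If $y_j>0$, Lemma 10 shows that the integral of the $j$-th term is at least
$$
\int_0^{1/y_j-1}\Big(1-\frac1{1/y_j-\sigma}\Big)d\sigma=\psi(y_j).
$$
If $y_j=0$, the same lemma shows that this term equals $1$ for all $\sigma$, so its integral is $\psi(0)$. ∎

*Proof of Proposition 3.* Choose $\theta$ with $\delta(\theta)\ge(1-\varepsilon/2)\log(1/\alpha)$, and put
$$
c_0=\Big(1+\frac{1+\ln(2/\varepsilon)}{\theta}\Big)\log\frac1\alpha .
$$
If $\theta G<1$, the claimed bound is at least $1$. So assume $\theta G\ge1$.

Given $D_1,\dots,D_n$, the sets $K_i=C_i\setminus S_i$ are independent $\alpha$-random subsets of $[q]\setminus S_i$. Whether worker $i$ can decode depends only on $K_i$. Let $2^{-b_i}$ be the probability that it can, which we may assume is positive. The probability of validity is then $2^{-\sum_ib_i}$.

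Conditioned on worker $i$ being able to decode, the law of $K_i$ has relative entropy $b_i$. Couple it by Lemma 8 with a $\theta$-random set, and extend that set independently over $S_i$ to a $\theta$-random set $E\subseteq[q]$. Lemma 11 gives
$$
\frac{\theta b_i}{\delta(\theta)}+\frac{\theta q}{n}\ge\mathbb E|E\cap(K_i\cup S_i)|\ge\sum_{j\in D_i}\mathbb E\,\psi(y_j).
$$
The right side depends only on the law of $E$, which is the same for all workers.

By (3), the average of $\mathbb E\,y_j$ over the $m$ missing rows is at most $1/(\theta G)$. Summing over $i$ and applying Jensen's inequality, we get
$$
\frac{\theta}{\delta(\theta)}\sum_ib_i+\theta q\ge m\big(\theta G-1-\ln(\theta G)\big).
$$
Since $1+\ln z\le\varepsilon z/2+\ln(2/\varepsilon)$ for all $z>0$,
$$
\sum_ib_i\ge\delta(\theta)\Big[\Big(1-\frac\varepsilon2\Big)mG-q-\frac{q\ln(2/\varepsilon)}{\theta}\Big]\ge(1-\varepsilon)mG\log\frac1\alpha-c_0q.
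$$
This is the claimed bound. ∎

### E. Proof of Theorem 5

Let $\gamma=\min\{\varepsilon,\ \alpha^{1+\varepsilon/2}-\alpha^{1+\varepsilon}\}$. For a missing row of worker $i$, the set $V$ of workers that cache it is an $\alpha$-random subset of the other $n-1$ workers. Call $V$ *good* if $|V|\ge\alpha^{1+\varepsilon/2}n$. This fails with probability $e^{-\Omega(n)}$.

For a fixed good $V$, the events $P_{i,t}\subseteq V$, $t\in[J]$, are independent under the random design. Each has probability
$$
\pi(V)=\binom{|V|}{g-1}\Big/\binom{n-1}{g-1}\ge\Big(\frac{|V|-g}{n}\Big)^{g}\ge\alpha^{(1+\varepsilon)g}.
$$
Let $Z$ be the number of these events that occur. If $V$ is good and $Z>0$, the master chooses one of the $Z$ admissible labels uniformly. Otherwise it sends the row uncoded.

We first show that the label is nearly uniform. Given the design, let $p_{i,t}$ be the probability that a missing row of worker $i$ receives label $t$. Conditioning on $|V|$ shows that, for every design,
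$$
\mathbb E_V\Big[\frac{\mathbf 1\{V\text{ good},\ P_{i,t}\subseteq V\}}{J\pi(V)}\Big]=\frac{\Pr(V\text{ good})}{J}.
$$
The probability $p_{i,t}$ is the same expectation with $Z$ in place of $J\pi(V)$. Given $V$, the variable $Z$ is binomial with mean $J\pi(V)\ge\alpha^{-\varepsilon g}$. Averaging over the design therefore gives
$$
\mathbb E\sum_t\Big|p_{i,t}-\frac1J\Big|
\le\Pr(V\text{ not good})+\mathbb E\Big[\mathbf 1\{V\text{ good}\}\Big|1-\frac{Z}{J\pi(V)}\Big|\Big]
\le\eta,
$$
where $\eta=e^{-\Omega(n)}+\alpha^{\varepsilon g/2}$. In particular, the number $N_0$ of rows sent uncoded has mean at most $\eta q$.

Let $N_{i,t}$ count the missing rows of worker $i$ with label $t$. Given the design, it is binomial with parameters $q/n$ and $(1-\alpha)p_{i,t}$. Put $\mu=(1-\alpha)q/(nJ)$. By the Cauchy–Schwarz inequality,
$$
\mathbb E\sum_{i,t}|N_{i,t}-\mu|\le q\big(\eta+\sqrt{Jn/q}\big)=qe^{-\Omega(g)}.
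$$

A group $I$ with label $t$ requires $\max_{i\in I}N_{i,t}$ transmissions. Hence
$$
R\le\lceil n/g\rceil J\mu+\sum_{i,t}|N_{i,t}-\mu|+N_0.
$$
The first term is at most $(1+\varepsilon)(1-\alpha)q/g$. Fix a design for which the remaining terms have total mean $qe^{-\Omega(g)}$. By Markov's inequality, they are $o(q/g)$ with high probability. ∎

## IV. Coded Shuffling with Private Caches

We now remove the restriction on the master and count every transmitted bit.

### A. Setup and Notation

Assume independent placement, and let the rows be independent uniform strings of $L$ bits. The master broadcasts $\ell$ bits that are an arbitrary function of the data and all the caches. Worker $i$ must compute $\mathbf A(D_i)$ from this message, the batches, $C_i$ and $\mathbf A(C_i)$. It has no other information about the caches.

The message need not separate into metadata and payload, and the structure of the code may depend on the data. Let $\ell^\star$ be the least length for which all workers succeed simultaneously with probability at least $1/2$.

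### B. Main Result

**Theorem 12 (Square-root law).** *If $\log n=o(L)$, then*
$$
\ell^\star\ge(\sqrt2-o(1))\,(1-\alpha)q\sqrt{L\log(1/\alpha)}.
$$
*If also $\sqrt L=o(n)$ and $\sqrt{L\log(1/\alpha)}\le\log(q/n)$, then*
$$
\ell^\star\le(2+o(1))\,(1-\alpha)q\sqrt{L\log(1/\alpha)}.
$$

*Proof.* For the upper bound, apply Theorem 5 with $g=\lfloor\sqrt{L/\log(1/\alpha)}/(1+3\varepsilon)\rfloor$. Send the description of the encoder, followed by its output. This takes $q+m\lceil\log(J+1)\rceil+RL$ bits. Letting $\varepsilon\to0$ gives the claim.

For the lower bound, we may assume $\ell=O(q\sqrt L)$. Entropy is now measured in bits.

*Step 1: Fix a message.* Fix sets $D_1,\dots,D_n$ with $m=(1-\alpha+o(1))q$ for which the conditional success probability is at least $1/4$. For some message value, the event that all workers decode correctly when given that value has probability at least $2^{-\ell-2}$. From now on, $(\mathbf A,K_1,\dots,K_n)$ is conditioned on this event, where $K_i=C_i\setminus S_i$.

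Let $\nu_i$ be the original law of $K_i$, and define
$$
a=qL-H(\mathbf A),\qquad b_i=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(K_i\mid\mathbf A)\,\|\,\nu_i\big),\qquad b=\sum_ib_i .
$$
The conditioned law has relative entropy at most $\ell+2$ with respect to the original product law. The chain rule and superadditivity of relative entropy give
$$
a+b\le\ell+2. \tag{4}
$$
We will bound the product of $a$ and $b$ from below.

*Step 2: Couple a cache with an erased set.* Let $\theta\le(1-\alpha)/2$. For each value of $\mathbf A$, apply the coupling of Lemma 8 to $K_i$, and extend the erased set independently over $S_i$. The resulting $\theta$-random set $E\subseteq[q]$ is independent of $\mathbf A$, and $\mathbb E|K_i\cap E|\le\theta b_i/\delta(\theta)$.

We claim that, for a constant $c_1=c_1(\alpha)$,
$$
I(\mathbf A;K_i\mid E)\le c_1b_i+\mathbb E|K_i\cap E|\log n+2\theta q/n. \tag{5}
$$
The left side is at most the expected relative entropy of the law of $K_i$ given $(\mathbf A,E)$ with respect to any reference law that depends only on $E$. We use a reference with independent coordinates. A row outside $E$ is absent with probability $p'=(1-\alpha-\theta)/(1-\theta)$, and a row in $E$ is present with probability $1/n$.

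For $j\notin E$, the true conditional probability of absence is $p'_j=(p_j-\theta)^+/(1-\theta)$. Here $p'$ is bounded away from $0$ and $1$, and $|p'_j-p'|\le2|p_j-(1-\alpha)|$. The $\chi^2$ bound on relative entropy and Pinsker's inequality therefore give
$$
d(p'_j\|p')\le c_1\,d(p_j\|1-\alpha).
$$
For $j\in E$, let $z$ be the true conditional probability of presence. Then $d(z\|1/n)\le z\log n+2/n$. Summing over $j$ by the chain rule proves (5).

*Step 3: Bound the uncertainty of the missing rows.* Let $U_i=[q]\setminus(E\cup D_i)$. Given $E$, the rows $\mathbf A(D_i)$ are determined by $K_i$, $\mathbf A(U_i)$ and $\mathbf A(E\cap C_i)$. Hence
$$
H\big(\mathbf A(D_i)\mid E,\mathbf A(U_i)\big)\le I(\mathbf A;K_i\mid E)+L\big(\mathbb E|K_i\cap E|+\theta q/n\big). \tag{6}
$$
Define
$$
h_j(\theta)=H\big(\mathbf A(\{j\})\mid E,\ \mathbf A([q]\setminus(E\cup\{j\}))\big).
$$
For fixed $E$, the chain rule bounds the entropy in (6) from below by the sum, over $j\in D_i\setminus E$, of the entropy of row $j$ given all other rows outside $E$. Averaging over $E$ shows that the left side of (6) is at least $(1-\theta)\sum_{j\in D_i}h_j(\theta)$.

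Write $D=\bigcup_iD_i$. Combining (5) and (6) and summing over $i$, we obtain
$$
(1-\theta)\sum_{j\in D}h_j(\theta)\le c_1b+\frac{\theta b(L+\log n)}{\delta(\theta)}+\theta q(L+2). \tag{7}
$$

*Step 4: Integrate.* Assign independent uniform times in $[0,1]$ to the rows, and apply the chain rule in decreasing order of time. This gives $H(\mathbf A)=\sum_j\int_0^1h_j(\theta)\,d\theta$. Thus
$$
a=\sum_{j=1}^q\int_0^1\big(L-h_j(\theta)\big)\,d\theta,
$$
and every integrand is nonnegative.

Fix $\varepsilon>0$, and put $b'=b+\varepsilon q\sqrt L$ and $\theta_1=m\log(1/\alpha)/b'$. Then $\theta_1\to0$, and $b=o(mL)$ by (4). Since $\log n=o(L)$, inequality (7) gives, uniformly for $\theta\le\theta_1$,
$$
\sum_{j\in D}h_j(\theta)\le mL\big(\theta/\theta_1+o(1)\big).
$$
Keeping only $j\in D$ and $\theta\le\theta_1$ in the integral, we find $a\ge(\tfrac12-o(1))mL\theta_1$. Equivalently,
$$
ab'\ge\big(\tfrac12-o(1)\big)m^2L\log(1/\alpha).
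$$
By (4), $\ell+2+\varepsilon q\sqrt L\ge a+b'\ge2\sqrt{ab'}$. Letting $\varepsilon\to0$ completes the proof. ∎

**Corollary 13.** *If $\log n=o(L)$ and $\log(q/n)=\Omega(\min\{n,\sqrt L\})$, then the optimal gain with private caches is*
$$
\frac{(1-\alpha)qL}{\ell^\star}=\Theta\big(\min\{n,\sqrt L\}\big).
$$

*Proof.* Theorem 12 bounds the gain by $O(\sqrt L)$. Given $D_i$, worker $i$ succeeds with probability at most $2^{\ell-|D_i|L}$, which bounds the gain by $O(n)$. For achievability, use Theorem 5 with $g$ a small constant times $\min\{n,\sqrt L\}$, and send the description along with the output. ∎

**Remark 4 (What the workers know).** Theorem 12 does not apply if workers learn one another's caches through shared randomness or by tracking earlier iterations. Theorem 4 applies even when all caches are public.

## V. Conclusion

With random caches, each unit of coding gain costs asymptotically $\log(1/\alpha)$ bits of adaptation per delivered row, for linear and nonlinear encoders alike. The logarithmic ceiling known for clique covers therefore holds for all encoders of linear size over a library of polynomial size. When the workers must learn the code from the broadcast, the same cost limits the gain of every scheme to the order of the square root of the row length, for rows much longer than $\log n$ bits.

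Our results do not give a logarithmic bound for encoders with long descriptions, such as dense matrices fitted to public caches. For unrestricted codes, that question contains the broadcast rate of a random graph, which to our knowledge is open. It is also open for dense scalar linear codes once $q\ge n^2$. Finally, the two constants in Theorem 12 differ by a factor of $\sqrt2$, and we do not know whether a code whose structure depends on the data can improve the upper one.

## References

[1] K. Lee, M. Lam, R. Pedarsani, D. Papailiopoulos, and K. Ramchandran, "Speeding up distributed machine learning using codes," *IEEE Trans. Inf. Theory*, 2018. arXiv:1512.02673.

[2] K. Shanmugam, M. Ji, A. M. Tulino, J. Llorca, and A. G. Dimakis, "Finite-length analysis of caching-aided coded multicasting," *IEEE Trans. Inf. Theory*, 2016.

[3] E. Lubetzky and U. Stav, "Nonlinear index coding outperforming the linear optimum," *IEEE Trans. Inf. Theory*, 2009.

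[4] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, 2014.

[5] M. A. Maddah-Ali and U. Niesen, "Decentralized coded caching attains order-optimal memory-rate tradeoff," *IEEE/ACM Trans. Netw.*, 2015.

[6] M. A. Attia and R. Tandon, "Near optimal coded data shuffling for distributed learning," arXiv:1801.01875.

[7] A. Elmahdy and S. Mohajer, "On the fundamental limits of coded data shuffling for distributed machine learning," arXiv:1807.04255.

[8] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," arXiv:1609.07817.

[9] J. Chung, K. Lee, R. Pedarsani, D. Papailiopoulos, and K. Ramchandran, "UberShuffle: Communication-efficient data shuffling for SGD via coding theory," *NIPS Workshop on ML Systems*, 2017.

[10] K. Shanmugam, A. M. Tulino, and A. G. Dimakis, "Coded caching with linear subpacketization is possible using Ruzsa–Szemerédi graphs," *Proc. IEEE ISIT*, 2017.

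[11] I. Haviv and M. Langberg, "On linear index coding for random graphs," *Proc. IEEE ISIT*, 2012.

[12] A. Golovnev, O. Regev, and O. Weinstein, "The minrank of random graphs," *IEEE Trans. Inf. Theory*, 2018.

[13] N. Alon, I. Balla, L. Gishboliner, A. Mond, and F. Mousset, "The minrank of random graphs over arbitrary fields," *Israel J. Math.*, 2020.

[14] D. T. H. Kao, M. A. Maddah-Ali, and A. S. Avestimehr, "Blind index coding," *IEEE Trans. Inf. Theory*, 2017.

[15] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, 1986.

[16] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," *Math. Oper. Res.*, 1980.

[17] A. A. Benczúr and D. R. Karger, "Randomized approximation schemes for cuts and flows in capacitated graphs," *SIAM J. Comput.*, 2015.

[18] A. Ashikhmin, G. Kramer, and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, 2004.

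[19] E. C. Song, P. Cuff, and H. V. Poor, "The likelihood encoder for lossy compression," *IEEE Trans. Inf. Theory*, 2016.
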